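# Violation Chains, Hidden Convexity and Duality for Nonconvex Problems with a Strict Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A violation chain is a sequence of points, each of which violates the gradient inequality at all the preceding ones. We show that a continuous function on a normed space is a difference of convex (d.c.) functions whenever it has a bounded field of slopes whose violation chains have bounded length. The decomposition is explicit. It follows that the distance to a set in which two of any $m+1$ points see each other is d.c., with a bound depending on $m$ only. For Lipschitz functions of two variables, we prove that bounded chains characterize the continuous selections of finitely many Lipschitz convex functions, with a number of pieces bounded in terms of the chain length. No such bound exists for three variables. These results yield duality formulas for

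$$\text{Minimize } f(x)+g(x)\quad\text{for}\quad h(x)+k(x)<0,$$

where $g,k$ are convex and $f,h$ have bounded chains. The dual has finitely many indices when $f$ and $h$ each depend on two variables.

**Key words:** Strict inequality constraint, Duality, d.c. Optimization, $m$-Convex set, Continuous selection

## 1. Introduction

Lemaire and Volle [6] obtained a duality formula for the problem

$$(\mathcal P):\quad \text{minimize } f(x)+g(x)\quad\text{for}\quad h(x)+k(x)<0,$$

in which $g,k$ are extended-real-valued convex functions and $f,h$ are lower envelopes of convex functions. Their formula contains one convex dual for each pair of component functions. The components must be supplied beforehand, and for a general Lipschitz function they use one for every point of the space. This leaves two questions. How can a d.c. structure be recognized from the function itself? And when do finitely many convex duals suffice? We study both through a single combinatorial quantity.

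More precisely, attach a slope $p(x)$ to each point $x$, for instance the gradient of $f$. Call $x_1,\dots,x_r$ a *violation chain* if

$$f(x_j)<f(x_i)+\langle x_j-x_i,p(x_i)\rangle\quad\text{for all } i<j. \tag{1}$$

A function made of $m$ convex pieces, equipped with subgradients of these pieces, has no chain of $m+1$ points. We prove two converses for continuous functions with bounded slopes.

* In every normed space, a bound on the length of chains forces $f$ to be d.c. (Theorem 3.1).
* In the plane, it forces $f$ to consist of a bounded number of convex pieces (Theorem 4.1). This characterizes the Lipschitz functions of two variables that admit a finite dual (Corollary 5.3). The bound fails in $\mathbb R^3$ (Proposition 4.5).

The closest earlier results concern *$(m+1)$-convex sets*: among any $m+1$ distinct points of such a set, two are joined by a segment contained in it. Following Valentine [12], Perles and Shelah [8] showed that a closed planar set of this kind is a union of $m^6$ convex sets. Matoušek and Valtr [7] lowered this to $18m^3$. No such bound exists in $\mathbb R^4$, even for $m=2$ (see [5] and [2, Section 3]). Hence the mixing lemma of Veselý and Zajíček [13, Lemma 4.8], by which a continuous selection of finitely many d.c. functions is d.c., gives no uniform information on these sets. We show that their distance functions are nevertheless d.c. in every normed space, with a constant independent of the dimension (Corollary 3.3). Sets with a d.c. distance function are studied in [9].

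The construction in Section 3 is modelled on the partial sums in Greene's theorem on subsequences [4]. Section 4 relies on recent theorems of Abrishami et al. [1] and Davies [3]. Our contribution there is a geometric obstruction that makes them applicable.

## 2. Some facts and notations on slopes and selections

Throughout, $X$ is a real normed space and $Y$ is its dual. We write $\varphi^*$ for the Legendre–Fenchel conjugate, $\delta_S$ for the indicator function of $S$, $d_S$ for the distance to $S$, and $v(\mathcal P)$ for the value of $(\mathcal P)$. As in [6], $(+\infty)+(-\infty)=+\infty$ and $0\varphi=\delta_{\operatorname{dom}\varphi}$. By [6, Lemma 4.1], extended-real-valued convex functions $\varphi,\psi$ with $\operatorname{dom}\varphi\cap\{\psi<0\}\ne\emptyset$ satisfy

$$\inf_{\psi(x)<0}\varphi(x)=\max_{\lambda\geqslant0}-(\varphi+\lambda\psi)^*(0). \tag{2}$$

Given $E\subset X$, a real function $f$ on $E$ and a *slope field* $p:E\to Y$, we set

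$$\ell_x(y)=f(x)+\langle y-x,p(x)\rangle,$$

and write $x\to y$ when $f(y)<\ell_x(y)$. Thus (1) says that $x_i\to x_j$ for all $i<j$. A single point is a chain, and a subsequence of a chain is a chain.

We denote by $\mathcal C(m,L)$ the class of continuous functions $f:X\to\mathbb R$ that admit, on a dense subset of $X$, a slope field with $\|p\|\leqslant L$ and no chain of $m+1$ points.

Such a field can always be extended to all of $X$. For $x\notin E$, take $x_n\in E$ converging to $x$, and let $p(x)$ be a weak\* cluster point of $(p(x_n))$. The inequalities (1) are strict and finite in number, so a chain for the extended field would give a chain of the same length in $E$.

A function is a *selection* of $f_1,\dots,f_N$ if it agrees at each point with one of them. The next fact is essentially [9, Lemma 3.1].

LEMMA 2.1. *Let $u:\mathbb R\to\mathbb R$ be a continuous selection of finitely many finite convex functions. Then $u$ has one-sided derivatives, and $u$ is convex if $u'_-\leqslant u'_+$ everywhere.*

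*Proof.* Near a point $x$, only pieces that agree with $u$ at $x$ are used. As $y\downarrow x$, the cluster values of $(u(y)-u(x))/(y-x)$ form an interval. They are also right derivatives of these pieces, so there is only one. The pieces used just to the right of $x$ all have this derivative, whence $u(y)\geqslant u(x)+u'_+(x)(y-x)$ there. The same argument applies on the left.

If $u'_-\leqslant u'_+$, then $u$ has a local supporting line at every point. Suppose that $u$ minus one of its chords had a positive maximum between the endpoints. This difference would be locally constant at its leftmost maximizer, which is absurd. □

## 3. A general d.c. decomposition

Let $f:X\to\mathbb R$ be continuous, and let $p$ be a slope field on $X$ with $\|p\|\leqslant L$ whose longest chain has $m$ points. Set $\kappa_0=0$ and, for $1\leqslant j\leqslant m$,

$$\kappa_j(y)=\sup\{\ell_{x_1}(y)+\dots+\ell_{x_j}(y):\ x_1,\dots,x_j\text{ is a chain}\}. \tag{3}$$

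These functions are finite. Indeed, suppose that $\sup_x\ell_x(0)=+\infty$. Since $\ell_x(y)\geqslant\ell_x(0)-L\|y\|$, a suitable $x$ could then be placed in front of any given chain, which is impossible. So $\kappa_j$ is convex and $jL$-Lipschitz.

THEOREM 3.1. *Under these assumptions, $f$ is a selection of the $m$ functions $\kappa_j-\kappa_{j-1}$, $1\leqslant j\leqslant m$. Moreover, with*

$$\kappa_f:=\kappa_1+\dots+\kappa_{m-1},$$

*the function $f+\kappa_f$ is convex. In particular, every $f\in\mathcal C(m,L)$ is the difference of a continuous convex function and a convex function with Lipschitz constant at most $Lm(m-1)/2$.*

*Proof.* Fix $x\in X$, and let $a$ be the smallest index in $\{0,\dots,m\}$ that maximizes $\kappa_j(x)-jf(x)$. We claim that $a<m$, and that there is a neighbourhood $U$ of $x$ such that

$$\kappa_{a+1}(y)\geqslant\kappa_a(y)+\ell_z(y)\quad\text{for all } y,z\in U, \tag{4}$$

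$$a+2\leqslant m\quad\text{if } z\to z' \text{ for some } z,z'\in U. \tag{5}$$

This is clear for $a=0$. If $a\geqslant1$, the number $\eta=\kappa_a(x)-\kappa_{a-1}(x)-f(x)$ is positive. Choose $U$ so that

$$\kappa_a(y)-\kappa_{a-1}(y)-L\|y-z\|-f(z)>\eta/2\quad\text{for all } y,z\in U.$$

Given $y\in U$ and $0<\varepsilon<\eta/2$, take a chain $x_1,\dots,x_a$ with $\sum_i\ell_{x_i}(y)>\kappa_a(y)-\varepsilon$. Deleting $x_i$ leaves a chain, so

$$\ell_{x_i}(y)>\kappa_a(y)-\kappa_{a-1}(y)-\varepsilon.$$

Hence $\ell_{x_i}(z)>f(z)$ for every $i$ and every $z\in U$. Any chain contained in $U$ can therefore be appended to $x_1,\dots,x_a$. Letting $\varepsilon\downarrow0$ proves the claim.

Taking $y=z=x$ in (4) gives $\kappa_{a+1}(x)-\kappa_a(x)\geqslant f(x)$. The choice of $a$ gives the opposite inequality, so

$$f(x)=\kappa_{a+1}(x)-\kappa_a(x). \tag{6}$$

This proves the first assertion.

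It also shows that $u=f+\kappa_f$ is a continuous selection of the convex functions $\kappa_{j+1}+(\kappa_f-\kappa_j)$, $0\leqslant j<m$. Restrict all functions to a line through $x$, parametrized so that $x=0$, and let $s(z)$ be the slope of $\ell_z$ along this line. By Lemma 2.1, $f$ has one-sided derivatives $f'_-$, $f'_+$ at $0$, and it suffices to prove $u'_-(0)\leqslant u'_+(0)$. We may assume that $f'_->f'_+$.

We first observe that

$$\liminf_{z\downarrow0}s(z)\leqslant f'_+. \tag{7}$$

Otherwise $s(z)\geqslant f'_++\varepsilon$ for some $\varepsilon>0$ and all small $z>0$. The points $z_j=j\tau$, $1\leqslant j\leqslant m+1$, would then satisfy

$$f(z_j)-f(z_i)=f'_+\,(z_j-z_i)+o(\tau)<s(z_i)(z_j-z_i)\qquad(i<j)$$

for small $\tau>0$, and would form a chain.

By (7), there is a sequence $z_n\downarrow0$ such that

$$\liminf_n\ell_{z_n}(y)\geqslant f(0)+f'_+\,y\quad\text{for every } y<0. \tag{8}$$

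Put $w=\kappa_{a+1}-\kappa_a$. From (4), (6) and (8) we get $w'_-(0)\leqslant f'_+$. Reversing the line gives $w'_+(0)\geqslant f'_-$. Since $\kappa_a$ is convex, the derivative of $\kappa_{a+1}$ jumps at $0$ by at least $f'_--f'_+$.

Finally, $f(y)<f(0)+f'_+\,y$ for small $y<0$. By (8), $z_n\to y$ for large $n$, so (5) gives $a+1\leqslant m-1$. Thus $\kappa_{a+1}$ is one of the terms of $\kappa_f$, and its jump compensates that of $f$. □

The hypothesis of Theorem 3.1 follows from a condition that involves no slopes. For $F:X\to\mathbb R\cup\{+\infty\}$ and $L>0$, consider the Lipschitz envelope

$$F_L(x)=\inf_{u\in X}\,(F(u)+L\|x-u\|).$$

THEOREM 3.2. *If the epigraph of $F$ is $(m+1)$-convex and $F_L$ is finite-valued, then $F_L\in\mathcal C(m,L)$. In particular, every Lipschitz function on $X$ with an $(m+1)$-convex epigraph is d.c.*

*Proof.* Let $V$ be a finite-dimensional subspace meeting $\operatorname{dom}F$, and let $L<L'\leqslant L+1$. Denote by $\varphi$ the lower semicontinuous hull of $F|_V$. Its epigraph is $(m+1)$-convex, because this property is preserved by closure and by intersection with a convex set. As $\varphi\geqslant F_L$ and $L'>L$, the minimum

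$$f(x)=\min_{u\in V}\,(\varphi(u)+L'\|x-u\|),\qquad x\in V,$$

is attained, and $f$ is $L'$-Lipschitz.

By Rademacher's theorem, $f$ is differentiable on a dense subset of $V$. Let $x$ be a point of this subset, with gradient $p$ and minimizer $u$. For $d\in V$,

$$\varphi(u+d)-\varphi(u)\geqslant f(x+d)-f(x)=\langle d,p\rangle+o(\|d\|). \tag{9}$$

Moving $x$ towards $u$ shows that $\langle x-u,p\rangle=L'\|x-u\|$. Hence $\ell_x(y)=\varphi(u)+\langle y-u,p\rangle$.

Suppose that $x\to x'$, and let $u'$ be the minimizer chosen for $x'$. Since $\ell_x$ is $L'$-Lipschitz,

$$\varphi(u')<\varphi(u)+\langle u'-u,p\rangle.$$

So $u'\neq u$, and by (9) the segment from $(u,\varphi(u))$ to $(u',\varphi(u'))$ leaves the epigraph. The gradient field of $f$ therefore has no chain of $m+1$ points.

Extend this field to $V$ as in Section 2, and extend its values to $X$ by the Hahn–Banach theorem. As $V$ increases and $L'$ decreases to $L$, the functions $f$ converge pointwise to $F_L$. Take weak\* limits of the slopes along an ultrafilter refining this net. They form a slope field for $F_L$, bounded by $L$. A chain for this field is also a chain for some pair $(V,L')$, so it has at most $m$ points. □

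Taking $F=\delta_S$ and $L=1$, we obtain:

COROLLARY 3.3. *Let $S$ be a nonempty $(m+1)$-convex subset of a normed space. There is a convex function $\kappa$, with Lipschitz constant at most $m(m-1)/2$, such that $d_S+\kappa$ is convex.*

REMARK. For $S=\{1,\dots,m\}\subset\mathbb R$, the constant cannot be smaller than $m-1$. The bound is thus optimal for $m=2$. By [9, Proposition 4.7], the corollary also implies that the boundary of a compact $(m+1)$-convex set in $\mathbb R^d$, $d\geqslant2$, is covered by finitely many graphs of d.c. functions.

## 4. Finitely many convex pieces in the plane

In two variables the pieces can be taken convex.

THEOREM 4.1. *For every $m$ there is an integer $N(m)$ with the following property. If $E\subset\mathbb R^2$, $f:E\to\mathbb R$ and $p:E\to\mathbb R^2$ have no chain of $m+1$ points, then $E$ splits into at most $N(m)$ classes, none of which contains a pair $x\to y$. Consequently, every $f\in\mathcal C(m,L)$ on $\mathbb R^2$ is a selection of at most $N(m)$ convex $L$-Lipschitz functions.*

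The second assertion follows from the first. Extend the field to $\mathbb R^2$ and, for each nonempty class $E_i$, put $f_i=\sup_{x\in E_i}\ell_x$. This function equals $f$ on $E_i$, so it is finite, convex and $L$-Lipschitz.

The *violation graph* of the data joins $x$ and $y$ when $x\to y$ or $y\to x$. Let $\mathcal G$ be the class of violation graphs of finite planar data. It is hereditary, that is, closed under taking induced subgraphs. We use the following three results.

(A) [1, Theorem 1.4]. In a hereditary class of graphs that has finite asymptotic dimension and omits some Burling graph, the chromatic number is bounded by a function of the clique number.

(B) [3, Theorem 1.2]. The class of intersection graphs of curves in the plane has asymptotic dimension at most $2$.

(C) [10]. Take a finite rooted tree in which every non-leaf $b$ has a distinguished child $b^+$. Assign to every other child of $b$ a *branch*, that is, a path starting at $b^+$ and going away from the root. Join each such child to all the nodes of its branch. The resulting graph is a Burling graph.

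Asymptotic dimension enters only through the fact that it does not increase under quasi-isometric embeddings with uniform constants.

LEMMA 4.2. *The class $\mathcal G$ has finite asymptotic dimension.*

*Proof.* Draw the edges of $G\in\mathcal G$ as segments. Let $x\to y$ and $x'\to y'$ have four distinct endpoints, with no edge between $\{x,y\}$ and $\{x',y'\}$. The affine function $\ell_x-\ell_{x'}$ is nonnegative at $x$, positive at $y$, nonpositive at $x'$ and negative at $y'$. Since $x\ne x'$, the two segments are disjoint.

Let $G'$ be the intersection graph of the segments, and choose an edge $e(x)$ at each non-isolated vertex $x$. By the preceding observation,

$$d_{G'}(e(x),e(y))-1\leqslant d_G(x,y)\leqslant2d_{G'}(e(x),e(y))+1.$$

The result follows from (B). □

The next lemma is the obstruction that excludes a Burling graph.

LEMMA 4.3. *Let $\Gamma_0,\dots,\Gamma_{103}\subset\mathbb R^3$ be connected finite unions of segments, all in one closed half-space bounded by a plane $\Pi$. Assume that each segment of each $\Gamma_\gamma$ lies in an open half-space missing all the other sets $\Gamma_{\gamma'}$. Choose points $c^1_\gamma,c^2_\gamma,c^3_\gamma\in\Gamma_\gamma\cap\Pi$. Then the three sets $\operatorname{conv}\{c^r_\gamma:0\leqslant\gamma\leqslant103\}$, $r=1,2,3$, are not pairwise disjoint.*

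*Proof.* Project radially from $o=c^1_0$. The images of $\Gamma_1,\dots,\Gamma_{103}$ lie in a closed hemisphere. They are pairwise disjoint, since a half-space missing $o$ and $y'$ misses the whole segment $[o,y']$.

The points $c^r_\gamma$, $\gamma\geqslant1$, are separated from $o$ by a line in $\Pi$. They therefore project into an open half of the equator, and we denote their angles by $\theta^r_\gamma$. After permuting the superscripts, we can keep $18$ values of $\gamma$ for which $\theta^1_\gamma\leqslant\theta^2_\gamma\leqslant\theta^3_\gamma$.

Consider two of them, with $\theta^1_\gamma<\theta^1_{\gamma'}$. If $\theta^2_\gamma<\theta^1_{\gamma'}$, their intervals $[\theta^1,\theta^2]$ are disjoint. Otherwise $\theta^3_{\gamma'}<\theta^2_\gamma$, because disjoint paths in a disc cannot have alternating endpoints on its boundary. In that case their intervals $[\theta^2,\theta^3]$ are disjoint.

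The Ramsey number $R(4,4)$ is $18$. So, for some $r\in\{1,2\}$, four of the intervals $[\theta^r_\gamma,\theta^{r+1}_\gamma]$ are pairwise disjoint. From the corresponding sets, in angular order, pick the points $c^r,c^{r+1},c^r,c^{r+1}$. Together with $o$ they give five points, each separated from the other four. They are thus the vertices of a convex pentagon, in this order. The segment joining the two points $c^r$ crosses the segment joining the two points $c^{r+1}$. □

PROPOSITION 4.4. *Some Burling graph does not belong to $\mathcal G$.*

*Proof.* Assume the contrary.

*Step 1: half-spaces.* Consider finite planar data. Replacing $f(x)$ by $f(x)+\varepsilon|x|^2$ and $p(x)$ by $p(x)+2\varepsilon x$ adds $\varepsilon|x-y|^2$ to $f(y)-\ell_x(y)$. For small $\varepsilon>0$, this preserves the relation $\to$ and makes $f(y)\neq\ell_x(y)$ for $x\neq y$.

Put $a_x=(x,f(x))\in\mathbb R^3$, and let $H_x$ be the open half-space below the graph of $\ell_x+\varepsilon'$. For small $\varepsilon'>0$,

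$$a_y\in H_x\iff y=x\ \text{ or }\ x\to y. \tag{10}$$

The Legendre transformation $(x,f(x),p(x))\mapsto(p(x),\langle x,p(x)\rangle-f(x),x)$ transposes the matrix $(f(y)-\ell_x(y))_{x,y}$. Hence the reversed relation also has a representation (10).

*Step 2: an infinite Burling graph.* Let $T$ be the countable rooted tree in which the children of each node $b$ are:

* a distinguished child $b^+$;
* one child $Y(b,z)$ for every $z\geqslant b^+$, whose branch is the path from $b^+$ to $z$.

Here $z\geqslant n$ means that $z$ is $n$ or a descendant of $n$. The tree can be built one node at a time, and each finite stage is as in (C). Define the graph on $T$ as in (C). Note that a node is never adjacent to one of its descendants.

By assumption, the graph of every finite stage is in $\mathcal G$. A diagonal argument gives a relation $\to$ on $T$ whose restriction to each finite set comes from planar data. Two nodes are adjacent exactly when they are related in at least one direction.

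*Step 3: homogeneous ladders.* A *ladder* is a sequence $s=(n_1,\dots,n_j)$ with $n_{i+1}\geqslant n_i^+$. Fix a large $t$, and colour each ladder of length $t$ by the set

$$\{(b,i):\ b<i\leqslant t,\ n_i\to Y(n_b,n_t)\}.$$

We consider pairs $(s,q)$, where $s$ is a ladder of length $j\leqslant t$ and $q\geqslant n_j^+$; if $j=0$, the node $q$ is arbitrary. For a colour $\pi$, define *$\pi$-good* pairs by downward induction on $j$:

* if $j=t$, the pair is $\pi$-good when $s$ has colour $\pi$;
* if $j<t$, it is $\pi$-good when, for every $q'\geqslant q$, there is a $\pi$-good pair $((s,n),q'')$ with $n\geqslant q'$.

For every pair $(s,q)$, there is $q^*\geqslant q$ such that $(s,q^*)$ is good for some colour. This is trivial for $j=t$. Suppose that it holds for length $j+1$ and fails for a pair $(s,q)$ of length $j$. Treating the finitely many colours in turn, we find $q'\geqslant q$ such that no pair $((s,n),q'')$ with $n\geqslant q'$ is good for any colour. Taking $n=q'$ contradicts the induction hypothesis.

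Fix $\pi$ for which some pair of length $0$ is $\pi$-good, and from now on say simply *good*. If $t$ is large enough, Ramsey's theorem gives even indices $i_1<\dots<i_6\leqslant t$ whose pairs all belong to $\pi$, or all lie outside $\pi$. Now $n_i$ and $Y(n_b,n_t)$ are adjacent for $b<i$. Reversing $\to$ if necessary, as Step 1 allows, we may therefore assume that every ladder of colour $\pi$ satisfies

$$n_i\to Y(n_b,n_t)\quad\text{for all } b<i \text{ in }\{i_1,\dots,i_6\}. \tag{11}$$

*Step 4: the configuration.* Choose successive good pairs $((n_1,\dots,n_j),q_j)$ for $j\leqslant i_5$, with $n_{j+1}\geqslant q_j$. Put

$$A=n_{i_2},\qquad P=n_{i_4},\qquad W=n_{i_5},\qquad q=q_{i_5}.$$

Call the path from the root to $q$ the *trunk*. Choose distinct children $\rho_0,\dots,\rho_{103}$ of $q$, different from $q^+$.

For each $\gamma$, goodness lets us build three ladders $s^1,s^2,s^3$ of length $t$ and colour $\pi$, with last nodes $z^1,z^2,z^3$:

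* $s^1$ continues $(n_1,\dots,n_{i_5})$ inside the subtree of $\rho_\gamma$;
* $s^2$ continues $(n_1,\dots,n_{i_4})$ inside the subtree of $u=Y(n_{i_4+1},z^1)$;
* $s^3$ continues $(n_1,\dots,n_{i_3})$ inside the subtree of $u'=Y(n_{i_3+1},z^2)$.

This is legitimate because $u\geqslant q_{i_4}$ and $u'\geqslant q_{i_3}$. Let $v^r$ be the $i_6$-th node of $s^r$, and set

$$X^r=Y(n_{i_1},z^r),\qquad Z^r=Y(n_{i_3},z^r).$$

The nodes $u,u',v^r,X^r,Z^r$ $(r=1,2,3)$ form *column* $\gamma$. The columns have the following properties.

(a) $Z^1,v^1,u,Z^2,v^2,u',Z^3,v^3$ is a path of the graph. Its nodes are proper descendants of $A$, so none is adjacent to $A$.

(b) By (11), $A\to X^r$, $v^r\to X^r$ and $v^r\to Z^r$ for each $r$.

(c) By (11), $W\to X^1$ and $W\to Z^1$. Also $P\to X^r$ and $P\to Z^r$ for $r=1,2$.

(d) There is no other edge between $\{P,W\}$ and the nodes $X^r,Z^r$. Indeed, the branches ending at $z^2$ leave the trunk before $W$, since $i_4+1<i_5$. Those ending at $z^3$ leave it before $P$, since $i_3+1<i_4$. Moreover, $X^r$ and $Z^r$ do not descend from the parent of $P$ or of $W$, so they do not lie on a branch assigned to $P$ or $W$.

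(e) Different columns are disjoint, and no edge joins them. To see this, consider the subtrees rooted at $\rho_\gamma,u,u',X^r,Z^r$. They hang off the trunk, and those of different columns are disjoint. The branch of any node in them stays within the trunk, the subtree of $q^+$ and the subtrees of its own column.

*Step 5: the contradiction.* Represent $A,P,W$ and all the columns as in (10), and let $\Pi$ be the boundary of $H_A$. By (a) and (b), the segment $[a_{Z^r},a_{X^r}]$ of column $\gamma$ meets $\Pi$ at a point $c^r_\gamma$. Let $\Gamma_\gamma$ consist of the polygonal line through the points representing the path (a), together with the three segments $[a_{Z^r},c^r_\gamma]$.

The set $\Gamma_\gamma$ is connected and misses $H_A$. By (10), (a) and (b), each of its segments lies in $H_y$ for some node $y$ of column $\gamma$. By (e), this half-space misses all the other sets $\Gamma_{\gamma'}$. So Lemma 4.3 applies.

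However, by (c) and (d), $H_W$ contains every $c^1_\gamma$ and no $c^2_\gamma$ or $c^3_\gamma$. Likewise, $H_P$ contains every $c^2_\gamma$ and no $c^3_\gamma$. The three convex hulls are pairwise disjoint, a contradiction. □

*Proof of Theorem 4.1.* A tournament on $2^m$ vertices contains a transitive subtournament on $m+1$ vertices. Hence the violation graph has no clique of size $2^m$. By (A), Lemma 4.2 and Proposition 4.4, its finite induced subgraphs have chromatic number at most some $N(m)$. The de Bruijn–Erdős compactness theorem gives the same bound for the whole graph. □

The restriction to two variables is necessary. The following construction adapts the cyclic polytope example of [2, Section 3], which goes back to [5].

PROPOSITION 4.5. *For every $N$, some $f\in\mathcal C(2,1)$ on $\mathbb R^3$ is not a selection of $N$ finite convex functions.*

*Proof.* Take $n>2^N$ and $x_t=(t,t^2,t^3)$ for $t=1,\dots,n$. For each pair $e=(s,s')$ with $s<s'$, let $\omega_e$ be the affine function given by

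$$\omega_e(t,t^2,t^3)=t^4-(t-s)^2(t-s')^2.$$

With $M\geqslant1+\max_e|\nabla\omega_e|$, define the convex Lipschitz function

$$\varphi(x)=\min\Big\{\sum_t\mu_tt^4+M\Big|x-\sum_t\mu_tx_t\Big|:\ \mu_t\geqslant0,\ \sum_t\mu_t=1\Big\}.$$

Then $\varphi-\omega_e$ is nonnegative, vanishes exactly on $[x_s,x_{s'}]$, and grows at least linearly. Writing $\xi$ for the first coordinate, set

$$\alpha_e=\omega_e+\varepsilon(\xi-s),\qquad\beta_e=\omega_e+\varepsilon\Big(\frac{s+s'}2-\xi\Big),\qquad f=\max\big(\varphi,\ \max_e\min(\alpha_e,\beta_e)\big).$$

For small $\varepsilon>0$, the set $U_e=\{\max(\alpha_e,\beta_e)>\varphi\}$ lies in an arbitrarily small neighbourhood of $[x_s,x_{s'}]$. Two such segments meet at most at a common endpoint. So we may assume that $\alpha_e-\beta_e$ has a constant nonzero sign on $U_e\cap U_{e'}$ whenever $e'\ne e$.

Where $f=\varphi$, take a subgradient of $\varphi$ as slope; no relation $x\to y$ starts at such a point. At any other point $x$, choose $e$ attaining the maximum, and let $\ell_x$ be whichever of $\alpha_e,\beta_e$ is smaller at $x$ (either one in case of a tie). Then $x\in U_e$. Moreover, $x\to y$ implies that $y\in U_e$ and that $\ell_x$ is strictly the larger of $\alpha_e,\beta_e$ at $y$.

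Suppose that $x,y,z$ is a chain, and let $e,e'$ be the pairs chosen at $x,y$. Both $y$ and $z$ lie in $U_e\cap U_{e'}$, and $\alpha_{e'}-\beta_{e'}$ does not have the same nonzero sign at these two points. Hence $e=e'$. Comparison at $z$ now gives $\ell_x=\ell_y$, which contradicts $x\to y$. A positive multiple of $f$ therefore belongs to $\mathcal C(2,1)$.

For $e=(s,s')$, consider a point of $]x_s,x_{s'}[$ close to $x_s$. There $\varphi<\alpha_e<\beta_e$, and $\alpha_{e'}<\alpha_e$ for the other pairs $e'$ starting at $s$. All the remaining pairs satisfy $\min(\alpha_{e'},\beta_{e'})<\varphi$. So $f=\alpha_e$ on some open ball $B_e$, which can be taken arbitrarily close to $x_s$. Also $\alpha_e(x_{s'})>\varphi(x_{s'})=f(x_{s'})$. We may thus choose the balls so that

$$\alpha_{(s,s')}>f\quad\text{on } B_{(s',s'')}\qquad(s<s'<s'').$$

Suppose that $f$ is a selection of $N$ finite convex functions. Colour $e$ by one that agrees with $\alpha_e$ on a nonempty open part of $B_e$. By convexity, this function majorizes $\alpha_e$ everywhere. So $(s,s')$ and $(s',s'')$ always have different colours. The sets of colours of the pairs starting at $s$, for $s=1,\dots,n$, are then all distinct. This gives $n\leqslant2^N$, a contradiction. □

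## 5. Applications

In this section $g$ and $k$ are extended-real-valued convex functions on $X$.

### 5.1. D.C. DUALITY IN NORMED SPACES

For continuous convex functions $g_2,k_2$ and extended-real-valued convex functions $g_1,k_1$, Theorem 5.1 of [6] states that

$$\inf_{k_1-k_2<0}(g_1-g_2)=\inf_{(q,s)\in Y\times\Delta}\ \max_{\lambda\geqslant0}\big(g_2^*(q)+\lambda k_2^*(s)-(g_1+\lambda k_1)^*(q+\lambda s)\big),$$

where $\Delta=\{k_2^*-(k_1+\delta_{\operatorname{dom}g_1})^*<0\}$. Theorem 3.1 supplies the required decompositions, so we can state:

THEOREM 5.1. *If $f,h\in\mathcal C(m,L)$, then*

$$v(\mathcal P)=\inf_{(q,s)\in Y\times\Delta}\ \max_{\lambda\geqslant0}\Big(\kappa_f^*(q)+\lambda\kappa_h^*(s)-\big(g+f+\kappa_f+\lambda(k+h+\kappa_h)\big)^*(q+\lambda s)\Big),$$

*with $\Delta=\{\kappa_h^*-(k+h+\kappa_h+\delta_{\operatorname{dom}g})^*<0\}$. All the functions being conjugated are convex. The variables $q$ and $s$ may be restricted to the ball of radius $Lm(m-1)/2$.*

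REMARK. Let $S$ be nonempty and $(m+1)$-convex, and let $g$ be convex and $1$-Lipschitz. Then $\inf_Sg=\inf_X(g+d_S)$. With $\kappa$ as in Corollary 3.3, Toland's formula [11] gives

$$\inf_{x\in S}g(x)=\inf_{\|q\|\leqslant m(m-1)/2}\big(\kappa^*(q)-(g+d_S+\kappa)^*(q)\big).$$

No covering of $S$ by convex sets is needed.

### 5.2. DUALITY WITH FINITELY MANY INDICES

Let $f$ and $h$ be continuous selections of finite continuous convex functions $f_1,\dots,f_N$ and $h_1,\dots,h_N$. For nonempty $I,J\subset\{1,\dots,N\}$ and $t\in\mathbb R$, put

$$f_I=\max_{i\in I}f_i,\qquad h_J=\max_{j\in J}h_j,\qquad R_{IJ}(t)=\{f_I+g<t,\ h_J+k<0\}.$$

Let $\mathcal A$ be the set of pairs $(I,J)$ for which some $R_{IJ}(t)$ is nonempty and satisfies $f\leqslant f_I$ and $h\leqslant h_J$ throughout. Like the index set in [6], $\mathcal A$ depends on $g$ and $k$. The functions $f_I$ and $h_J$ do not.

THEOREM 5.2. *For such $f$ and $h$, and with $\min\emptyset=+\infty$,*

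$$v(\mathcal P)=\min_{(I,J)\in\mathcal A}\ \max_{\lambda\geqslant0}-(f_I+g+\lambda h_J+\lambda k)^*(0).$$

*In particular, this holds with at most $4^{N(m)}$ indices if $f$ and $h$ are each the composition of a continuous linear map $X\to\mathbb R^2$ with a function of $\mathcal C(m,L)$.*

*Proof.* Let $v_{IJ}$ be the infimum of $f_I+g$ on $\{h_J+k<0\}$. For $(I,J)\in\mathcal A$, the definition of $\mathcal A$ gives $v_{IJ}\geqslant v(\mathcal P)$, and by (2) $v_{IJ}$ equals the maximum in the statement.

Conversely, let $t>v(\mathcal P)$, so that $\Omega=\{f+g<t,\ h+k<0\}$ is nonempty. For $x\in\Omega$, the sets

$$I(x)=\{i:f_i(x)+g(x)<t\},\qquad J(x)=\{j:h_j(x)+k(x)<0\}$$

are nonempty. Choose $x\in\Omega$ maximizing $|I(x)|+|J(x)|$, and put $I=I(x)$, $J=J(x)$, $R=R_{IJ}(t)$. By maximality, every $y\in R\cap\Omega$ has $I(y)=I$ and $J(y)=J$. It follows that

$$R\cap\Omega=R\cap\{f\leqslant f_I,\ h\leqslant h_J\}. \tag{12}$$

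Take $y\in R$; then $[x,y]\subset R$. By (12), $\Omega\cap[x,y]$ is closed in $[x,y]$. It is also open there, since a convex function is upper semicontinuous on any segment contained in its domain. Hence $y\in\Omega$.

So $R\subset\Omega$, and (12) shows that $(I,J)\in\mathcal A$, with $v_{IJ}<t$. As $\mathcal A$ is finite, the formula follows. The last assertion comes from Theorem 4.1. □

COROLLARY 5.3. *For a Lipschitz function $f:\mathbb R^2\to\mathbb R$, the following are equivalent:*

*(i) the chains of the field $\nabla f$, on the set where $f$ is differentiable, have bounded length;*

*(ii) $f$ is a selection of finitely many Lipschitz convex functions;*

*(iii) there is a finite family $\Phi$ of Lipschitz convex functions such that, for every extended-real-valued convex $g$, one has $\inf(f+g)=\inf(\varphi+g)$ for some $\varphi\in\Phi$.*

*Proof.* Theorem 4.1 gives (i)⇒(ii). Theorem 5.2, with $h=0$ and $k=-1$, gives (ii)⇒(iii). Taking $g=\delta_{\{x\}}$ gives (iii)⇒(ii).

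Assume (ii), with pieces $f_1,\dots,f_N$, and let $f$ be differentiable at $x$. For each direction $d$, we have $\langle d,\nabla f(x)\rangle=f_i'(x;d)$ for some $i$ with $f_i(x)=f(x)$. One such $i$ works for a nonempty open set of directions. The convexity of $f_i'(x;\cdot)$ then gives $\nabla f(x)\in\partial f_i(x)$. Two points with the same index $i$ are never related by $\to$, so a chain has at most $N$ points. □

## 6. Conclusion

For continuous functions with bounded slopes, a bound on violation chains produces the convex components that the scheme of [6] takes as given. In every normed space they are provided by formula (3), at a cost that does not depend on the dimension. In the plane, the same condition is equivalent to the existence of a finite dual for Lipschitz functions, and by Proposition 4.5 the size of such a dual cannot be bounded in terms of $m$ in three variables.

Three limitations should be noted. Theorem 4.1 gives a selection of convex functions, and we do not claim that it is their lower envelope. We have not estimated $N(m)$. Finally, the best constant in Corollary 3.3 lies between $m-1$ and $m(m-1)/2$, and we have not determined its order of growth.
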